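# Worst-Case Accuracy Limits For Model-Consistent Information Fusion In Non-Linear System Identification

Claude

*Autonomous unpublished manuscript*

**Abstract** - *We consider an identifier that fuses iid measurements of the parameter and output of a plant, and must report a parameter together with the output that the plant model assigns to it. The model is exact and the error covariance is known. We compare its mean square errors with those of the sample means, in the worst case over continuous models and zero-mean error distributions. A randomized rule based on the sample means keeps both the parameter error and the output error within a factor 8/3, and a deterministic one within 16/3. With at least two outputs, both constants are optimal for such rules; we also find the full randomized trade-off, and the constants for several groups of coordinates. Rules that use the whole sample cannot guarantee a factor below 2 in all dimensions. If each of $D$ coordinates must have mean square error at most $\epsilon$ times its measurement variance, the optimal sample size is asymptotic to $\ln D/(2t\tanh t)$, for fixed $\epsilon=4\sinh^2t$ and $D\to\infty$. A single-output sigmoid network is a worst case for this last problem.*

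**Keywords:** Information fusion, system identification, minimax lower bounds, randomized estimation, sigmoid networks.

## 1 Introduction

Data adjustment methods in nuclear engineering refine a plant model by reconciling measured parameters with measured responses [2, 12]. Barhen and Rao [3] cast this operation as a distribution-free fusion problem with two requirements: the estimate $\tilde\alpha$ must be near the plant parameter, and the model output $M(\tilde\alpha)$ must be near the plant output. They add the two covariance-weighted costs, linearize $M$, and give sample sizes for nearly minimizing the sum. For an unconstrained linear model with known covariance, the requirements do not conflict. By the Gauss-Markov theorem, the adjusted values are at least as accurate as the sample means in every coordinate. We ask how much of this guarantee any method can retain once the linearization is dropped.

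For a single cost, the effect of confining an estimate to a non-convex set is well understood. Projection loses a factor of at most 4 in squared error, as with interpolatory algorithms [11], and posterior sampling loses a factor of 2 [4]. These bounds do not control two costs separately, since the unfavorable plants may differ between the costs. Simultaneous guarantees have been studied for other objectives in facility location [6]. The closest phenomenon known to us is due to Abowd *et al.* [1], who show that privately released non-negative counts cannot be optimally accurate both individually and in total. We borrow their idea of a single large coordinate in Section 4.

We assume an exact model and a known covariance, and take the worst case over models and error distributions. For rules based on the sample means and plants with at least two outputs, we determine all attainable pairs of parameter and output errors. The best common factor is $8/3$, which exceeds the single-cost value 2. For rules that use the whole sample, we obtain the asymptotically exact sample size when each of many coordinates is judged separately. A logarithmic upper bound there follows from robust mean estimation [5] and a union bound. Our contribution is its necessity and the exact constant at every fixed accuracy.

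Section 2 formulates the problem. We treat two costs in Section 3.1, several costs in Section 3.2, and rules that use the whole sample in Section 3.3. Section 4 gives lower bounds for sigmoid networks.

## 2 Problem Formulation

A *model* is a continuous map $M:[-W,W]^{d_\alpha}\to\Re^{d_y}$. Its graph is a compact set $G\subset\Re^D$, where $D=d_\alpha+d_y$. The plant is an unknown point $z=(\alpha,y)\in G$. We are given measurements $\hat z^{(i)}=z+e^{(i)}$, $i=1,\ldots,n$, whose errors are iid with zero mean and positive definite covariance $C$. Both $M$ and $C$ are known, and the error distribution is otherwise arbitrary.

A *rule* is a measurable, possibly randomized, map from the measurements to a point $\tilde z=(\tilde\alpha,M(\tilde\alpha))\in G$. It is *mean-based* if it uses the measurements only through their mean $\bar z=(\bar\alpha,\bar y)$. The minimizer of the cost in [3], computed from $\bar z$ and the true covariances, is mean-based. For $n=1$, every rule is mean-based.

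We divide the $D$ coordinates into $m\ge2$ groups of sizes $d_1,\ldots,d_m$. We write $z_j$ for the part of $z$ in group $j$, and $C_j$ for the corresponding diagonal block of $C$. The *inflation* in group $j$ is

$$\rho_j=\frac{n}{d_j}E\left[(\tilde z_j-z_j)^TC_j^{-1}(\tilde z_j-z_j)\right].\qquad(2.1)$$

For the two groups $\alpha$ and $y$, these are normalized forms of criteria (i) and (ii) of [3]. The sample mean has $\rho_j=1$, but in general it does not lie in $G$.

Fix the dimensions, the groups and $n$. A vector $c=(c_1,\ldots,c_m)$ is *attainable* if, for every $M$ and $C$, some mean-based rule has $\rho_j\le c_j$ for all $j$, all $z\in G$ and all error distributions. The lower bounds for mean-based rules use the following condition:

(T) Some group contains at least two output coordinates.

Throughout, $|\cdot|$ denotes the Euclidean norm.

## 3 Accuracy of Model-Consistent Rules

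We begin with one sufficient and one necessary condition for attainability.

**Lemma 3.1** *Let $A$ be an $m\times m$ matrix with positive entries and $A_{jj}\ge2$. Suppose that for all positive $w_1,\ldots,w_m$ there is a probability vector $p$ such that*

$$w_j\sum_{i\ne j}p_i(x_i+x_j)^2\le\sum_iw_iA_{ij}x_i^2\qquad(3.1)$$

*for all $j$ and all $x\in\Re^m$. Then the vector of row sums of $A$ is attainable.*

**Proof:** Change coordinates within each group so that $\rho_j=E|\tilde z_j-z_j|^2$. We show that for each $o\in\Re^D$ there is a distribution $\pi_o$ on $G$ with

$$\int|g_j-z_j|^2\,d\pi_o(g)\le\sum_iA_{ji}|z_i-o_i|^2\quad\text{for all }z\in G\text{ and all }j.\qquad(3.2)$$

The pairs $(o,\pi_o)$ satisfying Eq (3.2) form a closed set, so $\pi_o$ can then be selected measurably. Drawing $\tilde z$ from $\pi_{\bar z}$ proves the lemma, since $E|z_i-\bar z_i|^2=1$.

Translate so that $o=0$. By the minimax theorem, it suffices to satisfy Eq (3.2) on average under any given distribution of $(j,z)$. Let this distribution choose $j$ with probability $w_j$, and then $z$ from $\mu_j$. By continuity we may assume that all $w_j>0$. We take $\pi_o=\sum_ip_i\mu_i$.

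Fix a group $j$. Under $\mu_i$, let $x_i=|Ez_j|$ and $V_i=E|z_j-Ez_j|^2$. The terms of the averaged left side that involve group $j$ total at most

$$w_j\sum_{i\ne j}p_i\left[(x_i+x_j)^2+V_i\right]+w_j(1+p_j)V_j .$$

Those of the right side total $\sum_iw_iA_{ij}(x_i^2+V_i)$. Eq (3.1) compares the terms in $x$. It also gives $w_jp_i\le w_iA_{ij}$ for $i\ne j$, which compares the terms in $V_i$. Finally, $1+p_j\le A_{jj}$. □

Let $\Sigma$ be block diagonal with blocks $I/d_j$. Let $\mathcal Q$ be the compact set of tuples $Q=(Q_1,\ldots,Q_m)$ of positive semidefinite quadratic forms on $\Re^D$ with $\mathrm{tr}(Q_j\Sigma)\le c_j$.

**Lemma 3.2** *Let (T) hold and let $c$ be attainable. Then some $Q\in\mathcal Q$ has the following property. For all $u,u'\in\Re^D$ there is $p\in[0,1]$ such that*

$$(1-p)|u_j-u'_j|^2\le Q_j(u),\qquad p|u_j-u_j'|^2\le Q_j(u')\qquad\text{for all }j.\qquad(3.3)$$

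*If $c$ is attainable by deterministic rules, we may require $p\in\{0,1\}$. It is enough that $c$ be attained for $C^\infty$ models, diagonal $C$, and finitely supported errors.*

**Proof:** Suppose that no such $Q$ exists. Define the continuous function

$$\Phi(Q,Q';u,u')=\min_p\max_j\max\left\{(1-p)|u_j-u_j'|^2-Q_j(u),\ p|u_j-u_j'|^2-Q_j'(u')\right\},$$

where $p$ ranges over $[0,1]$, or over $\{0,1\}$ in the deterministic case. Each $Q$ has a pair with $\Phi(Q,Q;u,u')>0$, and after a perturbation the parameter parts of $u$ and $u'$ differ. By compactness, there are $\eta>0$, a cover $U_1,\ldots,U_N$ of $\mathcal Q$, and such pairs $(u^k,u'^k)$ with

$$\Phi(Q,Q';u^k,u'^k)>\eta\quad\text{for all }Q,Q'\in U_k.\qquad(3.4)$$

Put $\Delta^k=u^k-u'^k$. We build one model that contains these pairs at different scales.

*The model.* Let $h>0$ be small. Constants in the $O(\cdot)$ terms in $h$ depend only on the pairs, $\Sigma$ and $c$. The sums $\sum_{k=1}^Nh^kx^k$ with $x^k\in\{u^k,u'^k\}$ are the *leaves* of a binary tree. The partial sums over the first $k-1$ indices are its *nodes* of level $k$. Around the parameter part of each leaf, place a closed ball of radius $h^{N+1}$. These balls are disjoint and lie in $[-1,1]^{d_\alpha}$.

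Let $\omega(s)$, $s\in[0,1]$, be a smoothly varying unit vector in the plane of the two outputs in (T). We choose it orthogonal to $\Delta^k$ for $s\in[h^{k+1/3},h^{k-1/3}]$, which is possible because these intervals are disjoint. Set

$$M(\alpha)=M_0(\alpha)+s(\alpha)\,\omega(s(\alpha)).$$

Here $M_0$ is smooth, has size $O(h)$, and equals the output part of each leaf on its ball. The smooth function $s(\alpha)\in[0,1]$ is 0 at the centers of the balls and 1 outside the balls.

Every leaf lies in $G$. A point of $G$ over no ball has distance at least $1/2$ from every leaf. If $g\in G$ lies over the ball of a leaf that separates from the leaf $z$ at level $k$, then $g-z=\pm h^k\Delta^k+s\omega(s)+O(h^{k+1})$. Hence

$$|g_j-z_j|\ge h^k\left(|\Delta_j^k|-O(h^{1/3})\right)\quad\text{for all }j.\qquad(3.5)$$

Indeed, the term $s\omega(s)$ lies in a single group. It is negligible for $s<h^{k+1/3}$, dominant for $s>h^{k-1/3}$, and orthogonal to $\Delta^k$ otherwise.

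*Quadratic forms at the leaves.* For each $v>0$, take a rule attaining $c$ for this model and $C=nv\Sigma$. Then $\rho_j=E|\tilde z_j-z_j|^2/v$. Along a sequence $v\to0$, the distribution of $\tilde z$ given $\bar z=o$ converges weakly to some $\pi_o$ at every node $o$. In the deterministic case $\pi_o$ is a point mass. Let $\ell_j(o,z)=\int|g_j-z_j|^2d\pi_o(g)$.

Fix a leaf $z$, and weights $\lambda_o\ge0$ with $\sum_o\lambda_o(o-z)(o-z)^T\prec\Sigma$. Let $b=O(v)$ solve $b=v\sum_o\lambda_o(o-z+b)$. Define a random vector $\zeta$ that equals

- $n(o-z+b)$ with probability $v\lambda_o/n$, for each node $o$;
- each of $\pm nf_1,\ldots,\pm nf_D$ with probability $v/(2n)$;
- 0 otherwise.

Then $E\zeta=b$. For small $v$, the strict matrix inequality lets us choose the vectors $f_i$ so that $\zeta$ has covariance exactly $nv\Sigma$. We use $\zeta-b$ as the measurement error. If one measurement takes the value indexed by $o$ and the others have $\zeta=0$, then $\bar z=o$. This event has probability $v\lambda_o(1-O(v))$. Letting $v\to0$ gives $\sum_o\lambda_o\ell_j(o,z)\le c_j$.

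This bounds the value of a strictly feasible semidefinite program in $\lambda$. By duality, there is $Q^z\in\mathcal Q$ with

$$\ell_j(o,z)\le Q^z_j(z-o)\quad\text{for all }o\text{ and }j.\qquad(3.6)$$

*Descent.* Let $o$ be a node of level $k$. Let $z$ and $z'$ be leaves below it, on the branches $u^k$ and $u'^k$ respectively. Eq (3.6) gives $\ell_j(o,z)\le h^{2k}(Q_j^z(u^k)+O(h))$, and similarly for $z'$.

Consider the points of $G$ that are not over the ball of a leaf below $o$. Their distance from $z$ is at least a constant times $h^{k-1}$, so they have $\pi_o$-mass $O(h^2)$. Let $p$ be the mass over the balls on the branch $u^k$. The other branch has mass $1-p-O(h^2)$, and Eq (3.5) yields

$$\Phi(Q^z,Q^{z'};u^k,u'^k)\le O(h^{1/3})<\eta .$$

By Eq (3.4), one of the two branches at $o$ therefore contains no leaf $z$ with $Q^z\in U_k$. Following such a branch at each level, we reach a leaf whose $Q^z$ belongs to no $U_k$. This is a contradiction. □

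### 3.1 Parameters and Outputs

**Theorem 3.1** *Consider mean-based rules and the two groups $\alpha$ and $y$, with any $n\ge1$, $d_\alpha\ge1$ and $d_y\ge2$. The pair $(c_1,c_2)$ is attainable if and only if there are $A_1\in[2,c_1)$ and $A_2\in[2,c_2)$ with*

$$(c_1-A_1)(c_2-A_2)\left[1+\sqrt{(1-1/A_1)(1-1/A_2)}\right]^2\ge1.\qquad(3.7)$$

*For $2<c_1,c_2\le8$, this is equivalent to*

$$(c_1-2)(c_2-2)\ge4/9 .$$

*The condition remains sufficient when $d_y=1$.*

**Proof:** For a positive matrix $A$ with $A_{jj}\ge2$, write $\tau_j=1-1/A_{jj}$. Consider the condition

$$\frac1{1/A_{11}+X}+\frac1{1/A_{22}+Y}\ge1\quad\text{for all }X,Y>0\text{ with }XY=\frac1{A_{12}A_{21}}.\qquad(3.8)$$

The inequality rearranges to $(X-\tau_1)(Y-\tau_2)\le1$. For fixed $XY$, the maximum of the left side is $(\sqrt{XY}-\sqrt{\tau_1\tau_2})^2$. Thus Eq (3.8) is equivalent to

$$\sqrt{A_{12}A_{21}}\ge\frac1{1+\sqrt{\tau_1\tau_2}}.\qquad(3.9)$$

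Eq (3.7) says that such a matrix exists with row sums at most $c_1$ and $c_2$.

For sufficiency, the Cauchy-Schwarz inequality shows that Eq (3.1) holds when

$$p_2\le\left(\frac1{A_{11}}+\frac{w_1}{w_2A_{21}}\right)^{-1},\qquad p_1\le\left(\frac1{A_{22}}+\frac{w_2}{w_1A_{12}}\right)^{-1}.$$

By Eq (3.8), some probability vector meets both bounds, and Lemma 3.1 applies.

For necessity, the tuples with the property in Lemma 3.2 form a closed convex set. It is invariant under orthogonal maps within each group. Averaging over these maps gives a tuple $Q_j(u)=\sum_iA_{ji}|u_i|^2$ with $\sum_iA_{ji}\le c_j$. Taking $u=-u'$ inside group $j$ shows that $A_{jj}\ge2$.

Next use one axis in each group, and take $u=(-x,1)$ and $u'=(r,-x')$ with $r>0$ and $x,x'\ge0$. Eq (3.3) gives

$$1\le\frac{A_{11}x^2+A_{12}}{(x+r)^2}+\frac{A_{22}x'^2+A_{21}r^2}{(x'+1)^2}.$$

The case $x=x'=0$, with $r$ small or large, shows that $A_{12},A_{21}>0$. The choice $x=A_{12}/(A_{11}r)$ and $x'=A_{21}r^2/A_{22}$ gives Eq (3.8), with $X=r^2/A_{12}$.

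Finally, the logarithm of the left side of Eq (3.7) is concave in $(A_1,A_2)$. Its partial derivatives at $(2,2)$ are $1/6-1/(c_j-2)$. For $c_1,c_2\le8$, it is therefore maximized at $(2,2)$. □

At the symmetric point $c_1=c_2=8/3$, each normalized error of the rule is at most twice the corresponding error of the sample mean, plus $2/3$ of the other one. The value 2 cannot be guaranteed in either space together with a finite factor in the other. The upper bound allows any correlation between parameters and outputs, and the lower bound needs none.

### 3.2 Several Groups

Let

$$\kappa_m=\min_{1/2\le\tau<1}\left\{\frac1{1-\tau}+\frac{m-1}{1+\tau}\right\}=\begin{cases}2(m+2)/3,&m\le10,\\ m/2+\sqrt{m-1},&m\ge10.\end{cases}$$

The substitution $\tau\mapsto(1+\tau)/2$ shows that

$$2\kappa_m=\min_{3/4\le\tau<1}\left\{\frac1{1-\tau}+\frac{m-1}\tau\right\}.\qquad(3.10)$$

**Theorem 3.2** *For mean-based rules and any $m\ge2$ groups, the vector $(\kappa_m,\ldots,\kappa_m)$ is attainable, and twice this vector is attainable deterministically. Under (T), every attainable $c$ has $\frac1m\sum_jc_j\ge\kappa_m$, and every deterministically attainable $c$ has $\frac1m\sum_jc_j\ge2\kappa_m$.*

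**Proof:** *Randomized upper bound.* Let $\tau$ be the minimizer defining $\kappa_m$, and put $\beta=1+\tau$. In Lemma 3.1 take

$$A_{jj}=\frac1{2-\beta},\qquad A_{ij}=\frac1\beta\ \ (i\ne j),\qquad p_i=\frac{w_i^\beta}{\sum_kw_k^\beta}.$$

To check Eq (3.1), scale so that $w_j=1$, and let $T=\sum_{i\ne j}w_i^\beta$. By the Cauchy-Schwarz inequality, for $i\ne j$,

$$p_i(x_i+x_j)^2\le\frac{\beta w_i^{\beta-1}+(2-\beta)T}{1+T}\left[\frac{w_ix_i^2}\beta+\frac{w_i^\beta x_j^2}{(2-\beta)T}\right].$$

Young's inequality gives $\beta w_i^{\beta-1}\le1+(\beta-1)w_i^\beta\le1+(\beta-1)T$, so the leading fraction is at most 1. Summing over $i\neq j$ gives Eq (3.1).

*Deterministic upper bound.* In the coordinates of Lemma 3.1, let $\tilde z$ minimize $\max_i|g_i-\bar z_i|$ over $g\in G$. Put $r_i=|z_i-\bar z_i|$. For $3/4\le\tau<1$ we have

$$|\tilde z_j-z_j|^2\le\left(r_j+\max_ir_i\right)^2\le\frac{r_j^2}{1-\tau}+\frac1\tau\sum_{i\ne j}r_i^2 .$$

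Take expectations and use Eq (3.10).

*Randomized lower bound.* The necessity argument of Theorem 3.1 gives a matrix $A$ with row sums at most $c_j$ and $\tau_j\ge1/2$, which satisfies Eq (3.9) for every pair of groups. Therefore

$$A_{ij}+A_{ji}\ge\frac2{1+(\tau_i+\tau_j)/2}.$$

Let $\tau$ be the average of the $\tau_j$. Jensen's inequality gives $\sum_jc_j\ge m/(1-\tau)+m(m-1)/(1+\tau)\ge m\kappa_m$.

*Deterministic lower bound.* Here we cannot average the tuple $Q$ from Lemma 3.2. Instead, choose in each group $i$ a unit vector $\omega_i$ minimizing $\sum_jQ_j$, and put $A_{ji}=Q_j(\omega_i)$. Then $\sum_{i,j}A_{ji}\le\sum_jc_j$. The pair $\pm\omega_j$ shows that $A_{jj}\ge4$, so $\tau_j\ge3/4$.

Apply Eq (3.3) to $u=x\omega_1+\omega_2$ and $u'=r\omega_1+x'\omega_2$. For each real $r$, either $(x-r)^2\le Q_1(u)$ for all $x$, or $(1-x')^2\le Q_2(u')$ for all $x'$. Taking discriminants and discarding a square in each case, we obtain

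$$r^2+br\le\tau_1A_{12}\qquad\text{or}\qquad1+b'r\le\tau_2A_{21}r^2,$$

where $b$ and $b'$ do not depend on $r$.

Let $r_-\le0\le r_+$ be the points of equality in the first inequality. By continuity the second holds at both, so neither is zero. Adding these two instances with weights $r_+$ and $|r_-|$, respectively, eliminates $b'$ and gives

$$1\le\tau_2A_{21}r_+|r_-|=\tau_1\tau_2A_{12}A_{21}.$$

The same holds for every pair of groups, so $A_{ij}+A_{ji}\ge4/(\tau_i+\tau_j)$. Jensen's inequality and Eq (3.10) complete the proof. □

Under (T), randomization thus halves the best common factor for every number of groups. For two groups the deterministic value is $16/3$. It is reached by minimizing the larger of the two normalized costs, in place of their sum.

### 3.3 Rules Using the Whole Sample

The errors in Lemma 3.2 contain rare outliers, which a rule that sees the individual measurements might discard. The next result applies to all rules, including those that use empirical covariances as in [3]. Its proof uses a random constellation of the kind studied by Poltyrev [10].

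**Theorem 3.3** *For every $c<2$, all sufficiently large $d_y$, and every $n$, there are a smooth model and Gaussian errors for which every rule has output inflation greater than $c$ at some $z\in G$.*

**Proof:** Let $d=d_y-1$, and fix a small $\delta>0$. Draw finitely many points independently and uniformly from a cube in $\Re^d$, so that a ball of radius $(1-\delta)\sqrt d$ contains one point on average. Let $\theta$ be one of them, chosen uniformly, and let $Z=\theta+N(0,I)$. Take the cube so large that it contains the ball of radius $2\sqrt d$ about $Z$ with probability tending to 1 as $d\to\infty$. The following then hold with probability tending to 1.

(a) $|\theta-Z|/\sqrt d$ is within $\delta/2$ of 1.

(b) No point is within $(1-2\delta)\sqrt d$ of $Z$, and at least $d$ points are within $(1-\delta/2)\sqrt d$.

(c) For every point $x\ne\theta$ within $(1+\delta)\sqrt d$ of $Z$, the cosine between $x-Z$ and $\theta-Z$ is at most $3\sqrt\delta$.

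For (b), the counts of points other than $\theta$ are binomial, with exponentially small and exponentially large means. For (c), the spherical cap bound shows that the expected number of exceptions is at most $e^{3\delta d}e^{-9\delta d/2}$.

Given $Z$ and the points, let $\mu$ be the posterior mean of $\theta$, and let $\theta'$ be an independent posterior draw. Nearer points have larger posterior weight, so (a) and (b) give $P[\theta'=\theta]\to0$. Also, $\theta'-Z$ is standard Gaussian. Using (c), and the Cauchy-Schwarz inequality on the exceptional event, we get for large $d$

$$E|\mu-Z|^2=E\langle\theta-Z,\theta'-Z\rangle\le4\sqrt\delta\,d .$$

By (a) and (b), any estimator $\tilde\theta$ that selects one of the points has

$$E|\tilde\theta-\theta|^2=E|\tilde\theta-\mu|^2+E|\mu-\theta|^2\ge(2-O(\delta^{1/4}))d.$$

Fix a point set whose Bayes risk satisfies this bound.

Let $M$ be a smooth curve in $\Re^{d+1}$ through every $(x,0)$ with $x$ in this set. Arrange that, at each parameter value, either its first $d$ coordinates form a point of the set, or its last coordinate exceeds the diameter of the cube. Any output of a rule can then be replaced by some $(x,0)$ without increasing its error.

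Give the output errors covariance $nI$, so that the output measurements are equivalent to $Z$. Let the variance of the independent parameter errors grow. The distributions of the parameter measurements then merge in total variation, and the loss is bounded, so these measurements change the Bayes risk arbitrarily little. Dividing by $d+1$ proves the theorem. □

We now judge each coordinate separately, and require

$$E(\tilde z_j-z_j)^2\le\epsilon\,C_{jj},\qquad j=1,\ldots,D,\qquad(3.11)$$

for all $z\in G$ and all error distributions. The sample mean needs only $n\ge1/\epsilon$ for this accuracy. Write

$$\epsilon=4\sinh^2t,\qquad H(t)=2t\tanh t .$$

The quantity $H(t)$ is the least relative entropy between unit-variance distributions whose means differ by $\sqrt\epsilon$ [8]. We use the logarithm of a quadratic as a test function, an idea found in [5, 9], and verify its properties directly.

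**Theorem 3.4** *Fix $\epsilon,\eta>0$. For all sufficiently large $D$ and all $n\ge(1+\eta)\ln D/H(t)$, every model and covariance admit a deterministic rule satisfying Eq (3.11).*

**Proof:** Scale so that $C_{jj}=1$. Choose $s\in(0,t)$ and $\delta>0$ with $(1+\eta)(H(s)-\delta)>H(t)$. Put $L=2\sinh s$, $w=2\cosh s$, and

$$q(x)=(1-\nu)(1+Lx)+\nu x^2,\qquad\nu=\frac{\cosh2s-2s/\sinh2s}{\cosh2s+1}.$$

Since $\tanh^2s<\nu<1$, the quadratic $q$ is positive, with its minimum at some $x_0<0$. The function $\psi(x)=\ln q(\max(x,x_0))$ is non-decreasing, Lipschitz and bounded below. We claim that every zero-mean, unit-variance $e$ satisfies

$$E\exp\psi(e)\le1,\qquad E\psi(L+e)\ge H(s).\qquad(3.12)$$

The first bound follows from $Eq(e)=1$.

For the second, let $x_\pm=\pm\exp(\pm s)$. Then $\ln q(x_\pm)=\pm2s$ and $q'(x_\pm)=L\pm\nu w$. The two slopes of $\ln q$ at $x_\pm$ have average $4s/w$, which is the slope of the chord. Hence a quadratic $\varphi$ is tangent to $\ln q$ at both points. It is strictly concave, because

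$$\varphi'(x_+)-\varphi'(x_-)=4(1-2s\coth2s)/w<0 .$$

The derivative of $\ln q-\varphi$ has a cubic numerator, with zeros at $x_-$, at $x_+$, and at a point between them. Since $\ln q-\varphi$ tends to $+\infty$ at both ends, its minimum is 0. As $\varphi$ increases on $(-\infty,x_+]$, we also have $\psi\ge\varphi$.

Now $E\varphi(L+e)$ depends only on the first two moments of $e$. The distribution with mass $\exp(\pm s)/w$ at $x_\pm$ has mean $L$ and variance 1, and it gives the value $H(s)$. This proves Eq (3.12).

Define

$$S_j(x)=\max_\pm\sum_{i=1}^n\psi\left(\pm(\hat z^{(i)}_j-x)\right),$$

and let $\tilde z$ minimize $\max_jS_j(g_j)$ over $g\in G$. Then $S_j(\tilde z_j)\le S^*:=\max_kS_k(z_k)$, and $E\exp S^*\le2D$.

Fix $j$, and let $U=|\tilde z_j-z_j|$. If $U\ge L$, monotonicity gives $S^*\ge\min_\pm\sum_i\psi(L\pm e^{(i)}_j)$. The Chebyshev and Markov inequalities therefore yield

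$$P[U\ge L]\le O(1/n)+2D\exp(-n(H(s)-\delta))\to0.$$

It remains to control large values of $U$. Let $Y$ be the $\lceil n/2\rceil$-th smallest of the $|e_j^{(i)}|$. Then $P[Y>x]\le(2/x)^n$ for $x\geq1$, so $EY^4=O(1)$. If $U\ge\max(1,2Y)$, at least half the terms of one sum in $S_j(\tilde z_j)$ are at least $\psi(U/2)\ge2\ln U-O(1)$. In that case $S^*\ge n(\ln U-O(1))$.

By Jensen's inequality, $E\exp(4S^*/n)\le(2D)^{4/n}=O(1)$, and so $EU^4=O(1)$. All constants depend only on $\epsilon$ and $\eta$. Thus, for large $D$,

$$EU^2\le L^2+\left(EU^4\,P[U\ge L]\right)^{1/2}\le\epsilon.\qquad\square$$

## 4 Feedforward Sigmoid Networks

Let $\sigma(x)=1/(1+e^{-\gamma x})$. We take the single-output network of [3] with $l$ hidden nodes, zero input, and output weights fixed at 1. Its parameters are the thresholds $\alpha=(a_1,\ldots,a_l)$, so that

$$M(\alpha)=\sum_{j=1}^l\sigma(a_j),\qquad D=l+1.\qquad(4.1)$$

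**Theorem 4.1** *Fix $\epsilon=4\sinh^2t>0$ and $\eta\in(0,1)$. For all sufficiently large $l$, there are a gain $\gamma=O(\ln l)$ and a bound $W=O(1)$ such that every rule satisfying Eq (3.11) for this network, with $C=I$, needs*

$$n\ge(1-\eta)\frac{\ln l}{H(t)} .$$

*This holds even if the errors are known to have independent, two-valued coordinates.*

**Proof:** Choose $s>t$ with $H(t)/H(s)>1-\eta$. Put $L=2\sinh s$, and choose $a>0$ with $L-a>\sqrt\epsilon$. Let $W=L$ and $\gamma=(\ln l)/a$. Under hypothesis $J\in\{1,\ldots,l\}$, we set $a_J=L-a$ and $a_j=-a$ for $j\ne J$. The output $y$ does not depend on $J$, and $y\le2$. We measure it with error $\pm1$.

Each parameter measurement equals $e^s-a$ or $-e^{-s}-a$. The first value has probability $e^s/(2\cosh s)$ in coordinate $J$, and $e^{-s}/(2\cosh s)$ in the other coordinates. All errors then have zero mean and unit variance.

Let $P_J$ be the distribution of the sample. Let $P_0$ be the distribution with no distinguished coordinate and the same output measurements. Under $P_J$, the variable $\ln(dP_J/dP_0)$ is a sum of $n$ iid terms $\pm2s$, each with mean $H(s)$.

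Let $B=\{j:\tilde a_j\ge0\}$. Since $M(\tilde\alpha)\ge|B|/2$, accuracy in the output gives $E_J|B|\le4+2\sqrt\epsilon$. Accuracy in coordinate $J$ gives

$$P_J[J\in B]\ge p:=1-\epsilon/(L-a)^2>0 .$$

By the Markov and Chebyshev inequalities, there is a constant $K$ such that each of the events $|B|>K$ and $\ln(dP_J/dP_0)>nH(s)+K\sqrt n$ has $P_J$-probability at most $p/3$. Hence

$$p/3\le e^{nH(s)+K\sqrt n}\,P_0\left[J\in B,\ |B|\le K\right].$$

Summing over $J$ gives $lp/3\le Ke^{nH(s)+K\sqrt n}$, which proves the theorem. □

By Theorems 3.4 and 4.1, the worst-case sample size for Eq (3.11) is $(1+o(1))\ln D/H(t)$ for each fixed $\epsilon$. The constant $1/H(t)$ behaves as $2/\epsilon$ for small $\epsilon$, and as $1/\ln\epsilon$ for large $\epsilon$. Eq (3.11) does not ask the coordinates to be accurate on a common event, so the factor $\ln D$ is due entirely to the requirement $\tilde z\in G$.

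Finally, we show that the summed cost of [3] has no dimension-free guarantee outside the linear regime. The cause is related to the bias of plug-in estimators in high dimension [7].

**Theorem 4.2** *Consider Eq (4.1) with $W=1$, $\gamma=7$ and all $a_j=-1$. Let the parameter and output errors be independent and Gaussian, with covariances $nI$ and $nl$. As $l\to\infty$, any exact minimizer $\tilde\alpha$ of the covariance-weighted cost*

$$|\tilde\alpha-\bar\alpha|^2+(M(\tilde\alpha)-\bar y)^2/l$$

*has output inflation at least a positive constant times $l$.*

**Proof:** We have $y<0.001\,l$. With probability tending to 1, more than $0.02\,l$ coordinates have $\bar a_j\ge1$, and $|\bar y|\le0.01\,l$. On this event, suppose that $M(\tilde\alpha)\le0.01\,l$. Then at most $0.02\,l$ coordinates have $\tilde a_j\ge0$, so some $j$ has $\tilde a_j<0$ and $\bar a_j\ge1$.

Moving $\tilde a_j$ to 1 lowers the first term of the cost by at least 1. It raises the second by at most $0.04+1/l$, which contradicts minimality. Thus the output error is at least $0.009\,l$ with probability tending to 1, whereas $\bar y$ has variance $l$. □

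On the same network, the deterministic rule of Theorem 3.2 keeps both inflations at most $16/3$ for every $l$.

## 5 Conclusions

We studied the accuracy of fusion when the reported parameter and output must agree with a non-linear model, assuming an exact model and a known covariance. For mean-based rules and at least two outputs, the optimal worst-case factor in the two criteria of [3] is $8/3$ with randomization and $16/3$ without it. For coordinatewise accuracy, we found the asymptotically exact sample size over all rules, with a sigmoid network as a worst case.

Three questions remain open. We have not determined the two-group constant for a single output. For rules using all of $n\ge2$ measurements, our results place the dimension-free two-group constant only between 2 and $8/3$. Finally, our rules require global optimization over the model, and we make no claim that they can be computed in polynomial time.
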